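# The Sublinear Price of Corrupted Disturbances in Controlling an Unknown Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

Online control of an unknown linear system with convex costs has been studied under two models of the disturbances. For i.i.d. noise, regret $\tilde O(\sqrt T)$ is attainable over $T$ rounds. For arbitrary bounded disturbances, the best known guarantee is $\tilde O(T^{2/3})$. The two bounds come from different algorithms, so the designer must decide in advance which model to trust.

We show that no such decision is needed. Let $C$ be the total distance between the disturbances and a stationary noise process. We give one polynomial-time controller with regret $\tilde O(\sqrt T+C^{2/3})$. It knows neither $C$ nor the law of the noise, and it needs only partial observations of the state. The controller recovers both known rates, and it tolerates corruption as large as $T^{3/4}$ with no loss in rate. We prove a matching lower bound for every $C$, up to logarithmic factors. We also show that the guarantee is impossible for deterministic controllers, and against corruptions that react to the inputs.

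## 1 Introduction

Regret against the best linear controller in hindsight is a standard criterion in online control. For a known system, the rate $\tilde O(\sqrt T)$ holds for arbitrary bounded disturbances and convex costs (Agarwal et al., 2019), and it extends to general policy classes (Xu, 2026). For an unknown system, the learner must separate the effect of its own inputs from the effect of the disturbances. The known results then depend on how the disturbances are generated.

1. **Stochastic disturbances.** Every round gives a usable measurement of the dynamics. With a fully observed state and Gaussian noise, Plevrakis and Hazan (2020) treat a fixed convex cost, and Cassel et al. (2022) treat adversarial convex costs.
2. **Adversarial disturbances.** Regressing on the learner's own trajectory can be inconsistent. Hazan et al. (2020) and Simchowitz et al. (2020) therefore spend about $T^{2/3}$ rounds on random inputs and then fix their estimate.

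The resulting guarantees are
$$
\mathrm{Reg}=\tilde O(\sqrt T)\ \text{ (stochastic)},\qquad \mathrm{Reg}=\tilde O(T^{2/3})\ \text{ (adversarial)}. \tag{1}
$$
Faster rates are known for smooth and strongly convex costs (Simchowitz et al., 2020; Simchowitz, 2020), and for stochastic noise with persistently exciting policies (Lale et al., 2020). We make neither assumption.

**Disturbances between the two models.** A plant may see ordinary noise most of the time, along with outages, transients or a slow sensor drift. The first bound in (1) does not cover such a plant. The algorithms behind the second pay for $T^{2/3}$ exploration rounds however mild the deviation is. In bandits, the analogous issue led to best-of-both-worlds algorithms (Bubeck and Slivkins, 2012) and to the corruption model (Lykouris et al., 2018). To our knowledge, it was not known whether one controller can attain both rates in (1), nor what rate is possible between them.

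There is reason to expect a conflict. Changing a control policy is costly, and in bandits with switching costs, optimal adversarial regret forces regret of order $T^{2/3}$ on some stochastically constrained instances (Amir et al., 2022).

**Main contribution.** We show that the minimax regret at corruption level $C$ is
$$
\tilde\Theta\big(\sqrt T+C^{2/3}\big),
$$
and that a single polynomial-time controller attains it for all $C$ at once (Theorems 1 and 2). The controller runs randomized comparisons between policies that are already nearly optimal. The resulting confidence sets are valid for every disturbance sequence fixed in advance. They shrink quickly when the disturbances are close to stationary, and exploration is increased only when they fail to shrink. Theorem 3 shows that the conflict does appear if the corruption can react to the inputs.

In short, *a controller need not trust a noise model in order to benefit from it. Private randomization lets it measure how much exploration the actual disturbances require.*

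## 2 Problem Setup

**Notations.** A filter $F=(F^{[i]})_{i\ge0}$ is a sequence of matrices. It acts on a signal $a$ by $(F*a)_t=\sum_iF^{[i]}a_{t-i}$, and $*$ also denotes composition of filters. For any array, $\|\cdot\|$ is the Euclidean norm of its entries, and $\|x\|_V^2=x^\top Vx$. The learner knows $T\ge 2$, a number $\rho\in(0,1)$, and a number $\kappa$ at least as large as the input and output dimensions $d_u,d_y$. The symbols $\lesssim$, $\gtrsim$ and $\tilde O$ hide factors polynomial in $\kappa$, $1/(1-\rho)$ and $\log T$.

**Control protocol.** In round $t=1,\dots,T$ the learner observes
$$
y_t=\nu_t+(G*u)_t\in\mathbb R^{d_y}.
$$
It then chooses $u_t\in\mathbb R^{d_u}$, pays $c_t(y_t,u_t)$ and is shown the function $c_t$. The signal $\nu$ is the output under zero input, and we call it the disturbance. The signals $y,u,\nu$ vanish for $t\le0$.

The filter $G$ is unknown. We assume $G^{[0]}=0$, $\|G^{[i]}\|\le\kappa\rho^i$ and $\|\nu_t\|\le\kappa$. Each cost is convex and satisfies
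$$
|c_t(z)-c_t(z')|\le\kappa\max\{1,\|z\|,\|z'\|\}\,\|z-z'\|.
$$

**Definition 1 (Regret).** Let $\Pi$ be the set of filters $M$ with $\|M^{[i]}\|\le\kappa\rho^i$. Put $u^M=M*\nu$ and $y^M=\nu+G*u^M$. The regret is
$$
\mathrm{Reg}=\sum_{t=1}^Tc_t(y_t,u_t)-\min_{M\in\Pi}\sum_{t=1}^Tc_t(y^M_t,u^M_t).
$$

This is the disturbance-response formulation of Simchowitz et al. (2020). For suitable $\kappa$ and $\rho$, the class $\Pi$ contains any given stabilizing linear dynamic controller.

**Definition 2 (Stationary noise).** A stationary noise is a process $\xi=\bar\xi+\Psi*w$ with the following properties.

- The vectors $(w_t)_{t\in\mathbb Z}$ are i.i.d., centered, and of norm at most one.
- The constant $\bar\xi$ and the filter $\Psi$ satisfy $\|\bar\xi\|\le\kappa$ and $\|\Psi^{[i]}\|\le\kappa\rho^i$.
- For every $n$, the covariance matrix of $(\xi_1,\dots,\xi_n)$ is at least $\kappa^{-1}I$.

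**Definition 3 (Instance and corruption level).** An instance consists of $G$ and a joint law for a stationary noise $\xi$, the disturbance $\nu$ and the costs. These are independent of the learner's coins. The corruption level is
$$
C=\sum_{t=1}^T\|\nu_t-\xi_t\|.
$$

**Remark 1.** The disturbance and the costs may depend on the entire path of $\xi$. Every fixed bounded sequence $\nu$ is an instance with $C\lesssim T$: take $\xi$ to be i.i.d. uniform on $\{\pm1\}^{d_y}$.

**Examples.** Consider $x_{t+1}=Ax_t+Bu_t+w^x_t$ and $y_t=C_{\rm obs}x_t+w^y_t$ with $A$ stable, so that $G^{[i]}=C_{\rm obs}A^{i-1}B$. As usual, a known stabilizing feedback reduces an unstable system to this case.

1. **Clean noise.** Bounded i.i.d. noise gives $C\lesssim1$, which accounts for the initial state. The covariance condition holds if the state is observed and $w^x$ is nondegenerate. It also holds if $w^y$ is nondegenerate and independent of $w^x$.
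2. **Outages and drift.** Overwriting the noise with bounded values in $n$ rounds adds $\tilde O(n)$ to $C$. An arbitrary drift of amplitude $\delta$ adds $\tilde O(\delta T)$.

## 3 Minimax Lower Bound

We first identify the rate to aim for. The bound applies even to learners that are told the corruption budget.

**Theorem 1.** *Let $\kappa=10$ and $\rho=1/2$. There is a universal $c>0$ such that for every $\bar C\in[0,T]$ and every learner, some instance with $d_y=3$, $d_u=1$ and $C\le\bar C$ has*
$$
\mathbb E[\mathrm{Reg}]\ge c\left(\sqrt T+\frac{\bar C^{2/3}}{\log(2+\bar C)}\right).
$$

**Discussion.** In the hard instance, information about the system is bought with regret. A learner that spends regret $K$ can resolve an input gain only to accuracy about $K^{-1/2}$. Over $n$ corrupted rounds it therefore loses about $K+n/\sqrt K\ge n^{2/3}$. Simchi-Levi and Wang (2023) and Xu et al. (2024) use this kind of two-instance argument to trade cumulative regret against estimation error and simple regret.

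### 3.1 Lower bound construction

The state is observed and $A=0$. The input matrix is $B=(\iota\gamma,1,0)^\top$, where $\gamma$ is small and the sign $\iota$ is unknown. During the first $n=\lfloor\bar C/3\rfloor$ rounds the coordinates behave as follows.

| Coordinate | Disturbance | Output | Role |
|---|---|---|---|
| 1 | $\chi_t$ | $\chi_t+\iota\gamma u_{t-1}$ | carries the unknown sign |
| 2 | $0$ | $u_{t-1}$ | stores the last input |
| 3 | $1$ | $1$ | lets a linear policy hold a constant input |

With $o(u)=(|u|-1)_+$, the cost in these rounds is
$$
c(y,u)=y^{(1)}+|u-y^{(2)}|+o(u)+o(u)^2. \tag{2}
$$
Later costs are zero. The benchmark holds $u=-\iota$.

The sequence $\chi$ is the multi-scale random walk of Dekel et al. (2014). It hides the effect of a constant input, so the learner must move its input to learn $\iota$. The cost (2) charges for each movement, and its quadratic term prevents cheap identification by large pulses. The proof is in Appendix A.

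## 4 Adapting the Level of Exploration

Our main result matches Theorem 1 without knowledge of $C$.

**Theorem 2.** *There is a controller, depending only on $T,\kappa,\rho$ and the dimensions, such that on every instance*
$$
\mathbb E[\mathrm{Reg}]\lesssim\sqrt T+\mathbb E\big[C^{2/3}\big].
$$
*Given evaluation access to the costs, it runs in time polynomial in $T$, $\kappa$ and $1/(1-\rho)$.*

The same controller thus covers three regimes.

1. **Regime 1: $C\le T^{3/4}$.** The regret is $\tilde O(\sqrt T)$, as for clean noise.
2. **Regime 2: $T^{3/4}<C<T$.** The controller raises its exploration budget to at most $\tilde O(C^{2/3})$, and the regret obeys the same bound.
3. **Regime 3: arbitrary bounded disturbances.** By Remark 1, the regret is $\tilde O(T^{2/3})$.

### 4.1 The controller

Let $H=\lceil(1-\rho)^{-1}\log(\kappa T^2/(1-\rho))\rceil$. Models are $d_y\times d_u$ filters with lags $1,\dots,H$, which we identify with vectors in $\mathbb R^p$. Policies are $d_u\times d_y$ filters with lags $0,\dots,3H$ and norm at most $1+\kappa/(1-\rho)$. They form a ball $\mathcal M\subset\mathbb R^q$.

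Put $\beta=1+\lceil10p\log_2T\rceil$. Let the integer $Q$ be a sufficiently large polynomial in $\kappa$, $1/(1-\rho)$ and $\log T$.

For an interval $I$ and a signal $a$, define the lagged second moments and their derivative along a filter $F$:
$$
\mathsf A_I(a)=\Big(\sum_{t\in I}a_ta_{t-j}^\top\Big)_{j=0}^{5H},\qquad
\mathsf D_I(a)[F]=\Big(\sum_{t\in I}\big[(F*a)_ta_{t-j}^\top+a_t(F*a)_{t-j}^\top\big]\Big)_{j=0}^{5H}.
$$
The Huber function $h_b(r)$ equals $\|r\|^2/2$ for $\|r\|\le b$, and $b\|r\|-b^2/2$ otherwise.

Time is divided into phases, phases into epochs, and epochs into blocks. Each phase has a budget $m$, initially $\lceil Q^3\sqrt T\rceil$, and uses
$$
\epsilon=m^{-1/2},\qquad \bar L=\lceil QT/m\rceil,\qquad b=\sqrt m/Q^2,\qquad \eta_k=\frac1{Q(2m-k)}.
$$
The following steps run until round $T$.

**Step 1: start a phase.** For $Qm+H$ rounds, play independent uniform vectors in $\{\pm1\}^{d_u}$. For $1\le i\le H$, let $G_0^{[i]}$ be the average of $y_{t+i}u_t^\top$ over the first $Qm$ of these rounds. Set $J(G')=m\|G'-G_0\|^2$.

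**Step 2: start an epoch.** Write the quadratic $J$ as $J(G')=J(\hat G)+\|G'-\hat G\|_V^2$. Let $S=\sqrt\beta\,V^{-1/2}$ and view its columns $S_1,\dots,S_p$ as filters. Define a norm on policies by
$$
|M|_S^2=\sum_{j=1}^p\|S_j*M\|^2.
$$
Throughout the epoch, and for all times $s$ including earlier ones, let $\hat\nu_s$ be the projection of $y_s-(\hat G*u)_s$ onto the ball of radius $\kappa+1$. Define the convex surrogate loss $\ell_t(M)=\Phi_t(M,\hat\nu)$, where
$$
\Phi_t(M,a)=c_t\big((a+\hat G*M*a)_t,\ (M*a)_t\big).
$$
Reset the density $\pi_t$ to be uniform on $\mathcal M$. We write $\mu_t$ for the mean of $\pi_t$.

**Step 3: play blocks $k=1,\dots,m$.** Block $I_k$ starts in round $t_k$ and has length
$$
L_k=\min\{\lceil1/\omega_k\rceil,\bar L\},\qquad\text{where }\omega_k^2=\mathbb E_{M\sim\pi_{t_k}}|M-\mu_{t_k}|_S^2.
$$
A fair coin selects its type.

- In a *test block*, draw $M_k^+,M_k^-$ independently from $\pi_{t_k}$, and then a fair sign $s_k$. Use $M_t=M_k^{s_k}$ throughout the block. Put $N_k=(M_k^+-M_k^-)/2$.
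- In a *tracking block*, use $M_t=2\mu_t-\mu_{t_k}$.

In each round play $u_t=(M_t*\hat\nu)_t$ and update $\pi_{t+1}\propto\pi_te^{-\eta_k\ell_t}$.

**Step 4: refine the model or double the budget.** Let $\mathcal U$ be the set of test blocks with $|N_k|_S\le\omega_k\log T$. Let $\hat\Gamma$ be $\sum_{\mathcal U}\mathsf A_{I_k}(\hat\nu)/\sum_{\mathcal U}L_k$, with entries rounded to multiples of $1/T$. For $k\in\mathcal U$, define a response and a linear map by
$$
Y_k=s_k\big(\mathsf A_{I_k}(\hat\nu)-L_k\hat\Gamma\big),\qquad \hat X_k\theta'=\mathsf D_{I_k}(\hat\nu)\big[(S\theta')*N_k\big].
$$
Let $\hat\theta$ minimize $\mathcal L(\theta')=\sum_{\mathcal U}h_b(Y_k-\hat X_k\theta')$ over the unit ball, up to additive error one.

Call $k\in\mathcal U$ *quiet* if $\|Y_k\|\le b/2$. Let $\lambda$ be the top eigenvalue of $W=\sum_{k\text{ quiet}}\hat X_k^\top\hat X_k$, with unit eigenvector $v$. If $\mathcal U$ is empty, set $\lambda=0$.

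- If $\lambda\ge m/Q$, the epoch *succeeds*. Add $\big(\langle v,V^{1/2}(G'-\hat G)\rangle-\sqrt\beta\langle v,\hat\theta\rangle\big)^2$ to $J(G')$ and go to Step 2.
- Otherwise it *fails*. Double $m$ and go to Step 1.

### 4.2 Main ideas

We explain the design here and give the proof in Appendix B.

**Test blocks are cheap.** A test block holds a sample from the outdated density $\pi_{t_k}$. A tracking block plays the mean of $2\pi_t-\pi_{t_k}$. The two densities average to the current one, so a block adds only $\tilde O(1)$ expected cost to that of exponential weights.

**No optimism is needed.** The surrogate loss can be inaccurate far from the policy being played. Under a log-concave density, such a policy has exponentially small weight. An increasing learning rate produces negative regret against policies of small weight, and this cancels the error. Increasing learning rates were used for a related purpose by Bubeck et al. (2017) and Agarwal et al. (2017).

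**The coins make the noise symmetric.** The test blocks form a switchback experiment (Bojinov et al., 2023). Whatever $\nu$ is, its contribution to $Y_k$ is multiplied by a fair sign. Huber regression tolerates symmetric noise even when it is often large (d'Orsi et al., 2021).

Each informative block carries a signal of order one, against typical noise $\sqrt{T/m}+C/m$. With $m$ blocks the signal is detectable once this noise is below $\sqrt m$. This happens when $m$ exceeds $\sqrt T+C^{2/3}$.

## 5 Study on Reactive Corruptions

Definition 3 keeps the disturbance independent of the learner's coins. We now call a corruption *reactive* if $\nu_t$ may depend on $u_1,\dots,u_{t-1}$. The benchmark is still evaluated on the realized $\nu$. In this model, good performance on clean noise conflicts with robustness.

**Theorem 3.** *Let $\kappa=10$, $\rho=1/2$, $d_y=2$ and $d_u=1$. Suppose a learner has expected regret at most $R\ge1$ on every instance with $C=0$. Then there is a reactive corruption with $C\le16R$ under which*
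$$
\mathbb E[\mathrm{Reg}]\ge\frac{3(T-1)}{64\sqrt R}-8R.
$$
*If the learner is deterministic, this is also an instance in the sense of Definition 3.*

Thus regret $\tilde O(\sqrt T)$ on clean noise leaves a learner open to regret $\tilde\Omega(T^{3/4})$ under a reactive corruption of size $\tilde O(\sqrt T)$. Theorem 2 therefore needs both randomization and independence from the coins.

The proof, in Appendix C, makes one system imitate another, as in attacks on linear bandits (Bogunovic et al., 2021). The factor $\sqrt R$ is the order of the largest input the learner can afford.

## 6 Discussion

We determined, up to logarithmic factors, how the regret of controlling an unknown linear system depends on the horizon and on the distance from stationary noise. Adapting to that distance does not change the rate. The contrast with bandits with switching costs has a simple source: here the costs are revealed, and the hidden dynamics do not change. A confidence set obtained from randomized comparisons therefore stays correct, whatever the disturbances do later.

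**Limitations.** We have not optimized the dependence on the dimensions or on the stability parameters. The controller relies on log-concave sampling and is not meant to be practical as stated. Its guarantee is in expectation, and improving on $T^{2/3}$ uses the covariance condition in Definition 2. The lower bound uses a nonsmooth cost, so smoother costs may allow a better dependence on $C$.

## A Proof of Theorem 1

Let $\xi$ be i.i.d. uniform on $\{\pm1\}^3$. Write $\bar u$ for the projection of $u$ onto $[-1,1]$. It suffices to prove the two terms of the bound separately.

### A.1 The term $\sqrt T$

Take $\nu=\xi$, $G=0$ and $c_t(y,u)=r_tu+o(u)$, with independent fair signs $r_t$. Since $c_t\ge r_t\bar u$, the learner's expected cost is nonnegative. The better of the two policies $u_t=\pm\nu_t^{(3)}$ has expected cost $-\mathbb E|\sum_tr_t\nu^{(3)}_t|\le-\sqrt{T/2}$, by Khintchine's inequality.

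### A.2 The term $\bar C^{2/3}$

By A.1 we may assume that $n=\lfloor\bar C/3\rfloor$ exceeds a large constant. Put
$$
k=\lfloor\log_2n\rfloor+1,\qquad\sigma=\frac1{4k},\qquad K=\frac{n^{2/3}}k,\qquad\gamma=\frac{\sigma}{\sqrt{24k(K+1)}}.
$$

**The disturbance.** Let $\mathrm{pa}(t)$ be $t$ with its lowest nonzero binary digit set to zero. Define $W_0=0$ and $W_t=W_{\mathrm{pa}(t)}+g_t$, with independent $g_t\sim N(0,\sigma^2)$. Three facts follow from the binary expansion:

- Each $W_t$ with $t\le n$ is a sum of at most $k$ increments.
- Each index is the parent of at most $k$ indices $t\le n$.
- Each index lies in at most $k$ of the intervals $(\mathrm{pa}(t),t]$, because intervals of equal length are disjoint.

Let $\chi_t$ be the projection of $W_t$ onto $[-1,1]$. The probability that $\chi_t\ne W_t$ for some $t\le n$ is at most $2ne^{-8k}\le1/8$. Use the construction of Section 3.1, with $\nu_t=\xi_t$ for $t>n$. Then $C\le3n\le\bar C$.

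**Regret pays for movement.** Let $\Xi=\sum_{t\le n}(|u_t-u_{t-1}|+o(u_t)^2)$. The policy $u_t=-\iota\nu_t^{(3)}$ has total cost $\sum_{t\le n}\chi_t-\gamma(n-1)+1$. Since $\iota\gamma u+o(u)\ge\iota\gamma\bar u$,
$$
\mathrm{Reg}\ge\Xi+\gamma\sum_{t<n}(1+\iota\bar u_t)-1.
$$
Define the disjoint events $\mathcal E_\iota=\{\Xi\le K,\ \iota\sum_{t<n}\bar u_t<0\}$ for $\iota=\pm1$. The regret is always at least $-1$. Outside $\mathcal E_\iota$ it is at least $\min\{K,\gamma(n-1)\}-1$.

**Movement bounds information.** For this step replace $\chi$ by $W$. Modify the learner to play zero from the first round in which it would make the running value of $\Xi$ exceed $K$. The events $\mathcal E_\pm$ of the original run are determined by the coins and observations of the modified run. Let $P_\iota$ be the law of these coins and observations up to round $n$.

Put $v_t=u_{t-1}$ in the modified run. Given the coins and the past, $y^{(1)}_t-y^{(1)}_{\mathrm{pa}(t)}$ has law $N(\iota\gamma(v_t-v_{\mathrm{pa}(t)}),\sigma^2)$. The other coordinates are already determined. Also,
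$$
(v_t-v_{\mathrm{pa}(t)})^2\le6|\bar v_t-\bar v_{\mathrm{pa}(t)}|+3o(v_t)^2+3o(v_{\mathrm{pa}(t)})^2.
$$
By the last two facts above, the sum over $t\le n$ is at most $6k(K+1)$. The extra one accounts for the switch to zero. The chain rule gives
$$
\mathrm{KL}(P_+\|P_-)\le\frac{2\gamma^2}{\sigma^2}\cdot6k(K+1)=\frac12.
$$
By Pinsker's inequality, $P_+(\mathcal E_+)+P_-(\mathcal E_-)\le3/2$. So some sign has $P_\iota(\mathcal E_\iota)\le3/4$.

Restoring $\chi$ raises this probability to at most $7/8$. Hence
$$
\mathbb E[\mathrm{Reg}]\ge\tfrac18\min\{K,\gamma(n-1)\}-1\ge c'\,n^{2/3}/\log n
$$
for a universal $c'>0$. $\square$

## B Proof of Theorem 2

**Theorem 2.** *The controller of Section 4.1 satisfies $\mathbb E[\mathrm{Reg}]\lesssim\sqrt T+\mathbb E[C^{2/3}]$ on every instance, and it can be implemented in polynomial time.*

We condition on $\xi$, $\nu$ and the costs. Probabilities refer to the learner's coins unless stated otherwise. We may assume $c_t(0,0)=0$.

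No hidden factor below depends on $Q$. We choose $Q$ last, large compared with all of them. In particular, a quantity that is $\tilde O(1/Q)$ can be made smaller than any needed quantity that is $\gtrsim1$.

### B.1 Basic bounds

The projection in Step 2 ensures that inputs, outputs and incurred costs are always $\tilde O(1)$. An epoch is run only if $Qm<T$. Together with $m\ge Q^3\sqrt T$ and $V\succeq mI$, this gives
$$
Q^7\le m\le T,\quad \epsilon^2\bar L\le2Q^{-5},\quad b\ge Q,\quad\eta_k\le\epsilon^2,\quad\|S\|\lesssim\epsilon,\quad\omega_k\lesssim\epsilon,\quad L_k\omega_k\le2. \tag{3}
$$

**Lemma 1.** *A phase has at most $\beta-1$ successful epochs.*

*Proof.* A success replaces $V$ by $V+\alpha\alpha^\top$, where $\alpha=V^{1/2}v$. This doubles $\det V$.

By the definition of $\hat X_k$, we have $W=SW'S$ with $\|W'\|\lesssim\sum_kL_k^2\le T^2$. From $Wv=\lambda v$ and $\lambda\ge1$,
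$$
\|\alpha\|=\sqrt\beta\,\|S^{-1}v\|=\sqrt\beta\,\|W'Sv\|/\lambda\le T^4.
$$
There are at most $T$ epochs, so the eigenvalues of $V$ stay in $[1,T^{10}]$. The determinant can therefore double at most $10p\log_2T$ times. $\square$

A success moves $\hat G$ by $\frac12\sqrt\beta\langle v,\hat\theta\rangle V^{-1/2}v$, which has norm $\tilde O(\epsilon)$. Hence $\|\hat G\|\lesssim1$ and $\sup_{\mathcal M}|\ell_t|\lesssim1$ in every epoch. By (3), within block $k$,
$$
\tfrac12\pi_{t_k}\le\pi_t\le2\pi_{t_k},\qquad\|M_{t+1}-M_t\|\lesssim\epsilon^2. \tag{4}
$$
In particular, $2\pi_t-\pi_{t_k}$ is a probability density on $\mathcal M$, and a tracking block plays its mean.

Let $\bar G$ be $G$ truncated after lag $H$. Put $\Delta=\bar G-\hat G$ and $\theta=S^{-1}\Delta$. Call the epoch *valid* if $\|\theta\|\le1$. Validity is determined at the start of the epoch.

In a valid epoch, $\|\Delta\|\lesssim\epsilon$, and Cauchy–Schwarz gives $\|\Delta*M\|\le|M|_S$. The projection in Step 2 is then inactive, and
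$$
\hat\nu_s=\nu_s+(\Delta*u)_s+\tilde O(T^{-2})=\nu_s+\tilde O(\epsilon). \tag{5}
$$
Call a round $t\in I_k$ *settled* if $t\ge t_k+6H$. For such $t$, (4) and (5) give $u_r=(M_t*\nu)_r+\tilde O(\epsilon)$ for $t-6H\le r\le t$. Substituting into (5),
$$
\hat\nu_s=(\nu+\Delta*M_t*\nu)_s+\tilde O(\epsilon^2)\qquad\text{for }t-5H\le s\le t. \tag{6}
$$

### B.2 Regret within an epoch

**Lemma 2.** *Let $\pi$ be a bounded log-concave density on $\mathbb R^q$ with mean $\mu$. For a norm $|\cdot|$, put $\omega^2=\mathbb E_\pi|M-\mu|^2$. If $\phi\ge0$ and $\pi(M^\circ)\ge e^{-\phi}\sup\pi$, then $|M^\circ-\mu|\le8\omega(q+\phi)$.*

*Proof.* The set $\mathcal B=\{M:|M-\mu|\le2\omega\}$ has probability at least $3/4$. Let $\tau=1/(2(q+\phi))$ and $\mathcal B'=(1-\tau)\mathcal B+\tau M^\circ$. Log-concavity gives $\pi((1-\tau)M+\tau M^\circ)\ge e^{-\tau\phi}\pi(M)$. Therefore
$$
\pi(\mathcal B')\ge(1-\tau)^qe^{-\tau\phi}\pi(\mathcal B)\ge\tfrac12\cdot\tfrac34>\tfrac14.
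$$
So $\mathcal B$ and $\mathcal B'$ intersect. The triangle inequality gives $\tau|M^\circ-\mu|\le4\omega$. $\square$

Let $(y^\star,u^\star)$ be the trajectory of a minimizer in Definition 1.

**Lemma 3.** *Given the history at the start of a valid epoch, the expected sum of $c_t(y_t,u_t)-c_t(y_t^\star,u_t^\star)$ over the epoch is at most $\tilde O(Qm)$.*

*Proof.* Define $g_t(M,M')=\Phi_t(M,\nu+\Delta*M'*\nu)$ on $\mathcal M\times\mathcal M$. This function is determined at the start of the epoch. It is convex in $M$, and
$$
|g_t(M,M')-g_t(M,M'')|\lesssim|M'-M''|_S. \tag{7}
$$

*The benchmark.* Let $M^\star$ be the optimal filter truncated after lag $H$. Put $M^\circ=M^\star-M^\star*\Delta*M^\star$, which lies in $\mathcal M$. For $a=\nu+\Delta*M^\circ*\nu$, the terms of first order in $\Delta$ cancel in $M^\circ*a$. Thus $M^\circ*a=u^\star+\tilde O(\epsilon^2)$ and $a+\hat G*M^\circ*a=y^\star+\tilde O(\epsilon^2)$. Consequently,
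$$
c_t(y^\star_t,u^\star_t)=g_t(M^\circ,M^\circ)+\tilde O(\epsilon^2). \tag{8}
$$

*The cost of one block.* Condition on the history before block $k$. Put $\bar\ell_t=g_t(\cdot,\mu_{t_k})$. Let $\bar\pi_t$ be obtained from $\pi_{t_k}$ by updating with $\bar\ell$ in place of $\ell$. Neither $\bar\ell_t$ nor $\bar\pi_t$ depends on the coins of this block. Define
$$
e_t=\sup_{\mathcal M}|\ell_t-\bar\ell_t|+|c_t(y_t,u_t)-\bar\ell_t(M_t)|.
$$
In a settled round, (4) gives $c_t(y_t,u_t)=\ell_t(M_t)+\tilde O(\epsilon^2)$. Then (6) and (7) give $e_t\lesssim\epsilon^2+|M_t-\mu_{t_k}|_S$. In the at most $6H$ other rounds, $e_t\lesssim1$.

In a test block, $\mathbb E|M_t-\mu_{t_k}|_S\le\omega_k$. In a tracking block, $|M_t-\mu_{t_k}|_S\le4\omega_k$ by (4). So for either type, (3) yields
$$
\mathbb E\sum_{t\in I_k}e_t\lesssim1,\qquad
\mathbb E\sum_{t\in I_k}\|\pi_t-\bar\pi_t\|_1\le4\eta_kL_k\,\mathbb E\sum_{t\in I_k}e_t\lesssim1. \tag{9}
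$$

Write $\langle\pi,\ell\rangle$ for the mean of $\ell$ under $\pi$. The expected cost of a test block is at most $\sum_{I_k}\langle\pi_{t_k},\bar\ell_t\rangle+\tilde O(1)$. By Jensen's inequality and (9), that of a tracking block is at most $\sum_{I_k}\langle2\bar\pi_t-\pi_{t_k},\bar\ell_t\rangle+\tilde O(1)$. Averaging the two and using (9) again,
$$
\mathbb E\sum_{I_k}c_t(y_t,u_t)\le\sum_{I_k}\langle\bar\pi_t,\bar\ell_t\rangle+\tilde O(1)\le\mathbb E\sum_{I_k}\langle\pi_t,\ell_t\rangle+\tilde O(1). \tag{10}
$$

*Exponential weights.* Take densities relative to the uniform law on $\mathcal M$. The function $\log\pi_t$ is concave and has oscillation at most $T$. Shrink $\mathcal M$ by the factor $1/T$ toward a maximizer. On the resulting set, $\log\pi_t$ is within one of its maximum. Hence $\sup\pi_t\le eT^q$.

Let $\phi_t=\log(eT^q/\pi_t(M^\circ))\ge0$, and note that $\phi_{t_1}\lesssim1$. For $t\in I_k$, Hoeffding's lemma gives
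$$
\langle\pi_t,\ell_t\rangle-\ell_t(M^\circ)\le(\phi_t-\phi_{t+1})/\eta_k+\tilde O(\eta_k).
$$
The quantity $1/\eta_k$ drops by $Q$ from each block to the next. Summation by parts over the epoch gives
$$
\sum_t\big(\langle\pi_t,\ell_t\rangle-\ell_t(M^\circ)\big)\le2Qm\,\phi_{t_1}-Q\sum_k\phi_{t_k}+\tilde O(m), \tag{11}
$$
where $k$ ranges over the blocks that are begun.

*The error at the benchmark.* By (7), (8), Lemma 2 and (3),
$$
\begin{aligned}
\sum_{I_k}\big(\ell_t(M^\circ)-c_t(y_t^\star,u_t^\star)\big)
&\lesssim\sum_{I_k}e_t+L_k\big(\epsilon^2+|M^\circ-\mu_{t_k}|_S\big)\\
&\lesssim\sum_{I_k}e_t+1+\phi_{t_k}.
\end{aligned} \tag{12}
$$
Sum (10) and (12) over the at most $m$ blocks and add (11). Since $Q$ exceeds the hidden factor in (12), the negative term in (11) absorbs all the $\phi_{t_k}$. Taking expectations and using (9) proves the lemma. $\square$

### B.3 Validity for every disturbance

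The next lemma makes no use of $\xi$ or $C$.

**Lemma 4.** *Given the history at the start of a valid epoch, with probability at least $1-T^{-4}$, any term that the epoch adds to $J$ is at most one at $\bar G$.*

*Proof.* For $k\in\mathcal U$, define $X_k$ like $\hat X_k$ but with $\nu$ in place of $\hat\nu$. Put
$$
Z_k=\mathsf A_{I_k}(\nu)+\mathsf D_{I_k}(\nu)\big[\Delta*(M_k^++M_k^-)/2\big].
$$
The quantities $X_k$, $Z_k$, $L_k$ and the event $k\in\mathcal U$ are determined before $s_k$ is drawn. Since $L_k|N_k|_S\le2\log T$, we have $\|X_k\|\lesssim1$. By (5), also $\|\hat X_k-X_k\|\lesssim\epsilon$.

Use (6) in settled rounds and (5) in the others. This gives
$$
\mathsf A_{I_k}(\hat\nu)=Z_k+s_kX_k\theta+\tilde O(\epsilon^2L_k+\epsilon).
$$
By (3),
$$
Y_k-\hat X_k\theta=s_k(Z_k-L_k\hat\Gamma)+\tilde O(Q^{-3}). \tag{13}
$$

The gradient of $h_b$ is the projection $P_b$ onto the ball of radius $b$, which is odd and 1-Lipschitz. For a fixed array $\Gamma'$, the sum
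$$
\sum_{k\in\mathcal U}s_kX_k^\top P_b(Z_k-L_k\Gamma')
$$
is a martingale with at most $m$ increments, each of norm $\tilde O(b)$. The array $\hat\Gamma$ lies in a fixed grid of log-cardinality $\tilde O(1)$. Apply Azuma's inequality to each coordinate and take a union bound. With probability at least $1-T^{-4}$, the sum has norm $\tilde O(b\sqrt m)$ at every grid point, and hence at $\hat\Gamma$. On this event, (13) gives
$$
\|\nabla\mathcal L(\theta)\|\lesssim b\sqrt m+mQ^{-3}+m\epsilon b\lesssim m/Q^2.
$$

For a quiet block and $\|\theta'\|\le1$, we have $\|Y_k-\hat X_k\theta'\|\le b$, because $b\ge Q$. The quiet terms of $\mathcal L$ are therefore quadratic on the unit ball, and the other terms are convex. Since $\mathcal L(\hat\theta)\le\mathcal L(\theta)+1$,
$$
\tfrac\lambda2\langle v,\hat\theta-\theta\rangle^2\le\tfrac12\|\hat\theta-\theta\|_W^2\le2\|\nabla\mathcal L(\theta)\|+1\lesssim m/Q^2.
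$$
If the epoch succeeds, then $\lambda\ge m/Q$. The new term of $J$ at $\bar G$ equals $\beta\langle v,\hat\theta-\theta\rangle^2\lesssim1/Q$, so it is at most one. $\square$

### B.4 Success once the budget is large enough

Let $\Gamma_j=\mathbb E[\xi_t\xi_{t-j}^\top]$ under the law of the noise. For a filter $F$, define
$$
\mathsf D[F]_j=\sum_i\big(F^{[i]}\Gamma_{j-i}+\Gamma_{j+i}F^{[i]\top}\big),\qquad\mathsf D[F]=(\mathsf D[F]_j)_{j=0}^{5H}.
$$
We first show that a strictly causal perturbation of the noise must change its second moments.

**Lemma 5.** *Suppose $T\ge Q$. If $F$ is a $d_y\times d_y$ filter with lags $1,\dots,4H$, then $\|F\|\lesssim\|\mathsf D[F]\|$.*

*Proof.* Let $\Sigma_j=\Gamma_j-\bar\xi\bar\xi^\top$, so that $\|\Sigma_j\|\lesssim\rho^{|j|}$. For $j\in\mathbb Z$, define $D_j$ like $\mathsf D[F]_j$ but with $\Sigma$ in place of $\Gamma$.

Form the $n\times n$ block Toeplitz matrices $\boldsymbol\Sigma=(\Sigma_{r-s})$ and $\mathbf F=(F^{[r-s]})$. The eigenvalues of $\boldsymbol\Sigma$ lie between $1/\kappa$ and $\tilde O(1)$, uniformly in $n$. Let $\boldsymbol\Sigma=\mathbf L\mathbf L^\top$ be its Cholesky factorization.

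The matrix $\mathbf Z=\mathbf L^{-1}\mathbf F\mathbf L$ is strictly lower triangular, so $\|\mathbf Z+\mathbf Z^\top\|^2=2\|\mathbf Z\|^2$. Therefore
$$
\|\mathbf F\|^2\lesssim\|\mathbf L(\mathbf Z+\mathbf Z^\top)\mathbf L^\top\|^2=\|\mathbf F\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf F^\top\|^2.
$$
For $r,s>4H$, block $(r,s)$ of the last matrix is $D_{r-s}$. The remaining blocks contribute an amount bounded independently of $n$. Dividing by $n$ and letting $n\to\infty$ gives $\|F\|^2\lesssim\sum_{j\in\mathbb Z}\|D_j\|^2$.

Now $D_{-j}=D_j^\top$, and $\sum_{j\ge5H}\|D_j\|^2\lesssim T^{-4}\|F\|^2$. The contribution of $\bar\xi$ to $\mathsf D[F]_j$ does not depend on $j$, so
$$
D_j=\mathsf D[F]_j-\mathsf D[F]_{5H}+D_{5H}.
$$
Thus $\|F\|^2\lesssim\|\mathsf D[F]\|^2+T^{-4}\|F\|^2$. The last term can be absorbed because $T\ge Q$. $\square$

With probability at least $1-T^{-2}$ over $\xi$, all intervals $I\subseteq[1,T]$ and all $0\le i,j\le9H$ satisfy
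$$
\Big\|\sum_{t\in I}\xi_{t-i}\xi_{t-j}^\top-|I|\Gamma_{j-i}\Big\|\lesssim\sqrt{|I|}. \tag{14}
$$
Indeed, changing one $w_s$ changes the sum by $\tilde O(1)$. The effect is zero for $s>\max I$ and decays geometrically for $s<\min I-9H$. The squared effects thus sum to $\tilde O(|I|)$. McDiarmid's inequality and a union bound give (14).

**Lemma 6.** *Suppose (14) holds and $m\ge Q^3(\sqrt T+C^{2/3})$. Given the history at the start of a valid epoch, the epoch fails with probability at most $T^{-4}$.*

*Proof.* Call block $k$ *wide* if $k\in\mathcal U$ and $|N_k|_S\ge\omega_k/2$. We show that many blocks are wide, and that most of these contribute to $W$.

*Many blocks are wide.* In a test block, $N_k$ is log-concave and $\mathbb E|N_k|_S^2=\omega_k^2/2$. By Borell's lemma (Borell, 1974), the fourth moment of any norm of a log-concave vector is at most a universal constant times the square of its second moment. The Paley–Zygmund inequality therefore bounds $\mathbb P(|N_k|_S\ge\omega_k/2)$ below by a universal constant. Markov's inequality gives $\mathbb P(|N_k|_S>\omega_k\log T)\le1/\log^2T$.

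Since $T\ge Q$ is large, each block is wide with conditional probability at least a universal $c_1>0$. By Azuma's inequality, the probability that the epoch is completed with fewer than $c_1m/2$ wide blocks is at most $T^{-4}$. Assume from now on that it is completed with at least this many.

*Few blocks are discarded.* Let $C_k$ be the corruption in $I_k$ and the preceding $9H$ rounds. Then $\sum_kC_k\lesssim C$. By (5) and (14), for $0\le i,j\le9H$,
$$
\Big\|\sum_{t\in I_k}\hat\nu_{t-i}\hat\nu_{t-j}^\top-L_k\Gamma_{j-i}\Big\|\lesssim r_k:=\sqrt{L_k}+C_k+\epsilon L_k. \tag{15}
$$
Indices at or before time zero contribute only $\tilde O(1)$ here.

Since $\hat\Gamma$ is the rounded pooled average, the triangle inequality gives
$$
\sum_{k\in\mathcal U}\|Y_k\|\lesssim1+\sum_kr_k\lesssim\sqrt{mT}+C.
$$
The last step uses Cauchy–Schwarz and $\epsilon T\le\sqrt{mT}$. Discard three kinds of blocks:

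- Blocks in $\mathcal U$ that are not quiet. Their number is $\lesssim(\sqrt{mT}+C)/b\le2m/Q$.
- Blocks with $C_k>\sqrt m/Q$. Their number is $\lesssim QC/\sqrt m\le m/Q$.
- Blocks with $L_k=\bar L$. Their number is at most $T/\bar L\le m/Q$.

At least $c_1m/4$ wide blocks remain.

*Each remaining block is informative.* Such a block has $L_k\ge1/\omega_k\gtrsim\sqrt m$. Hence
$$
r_k/L_k\lesssim m^{-1/4}+1/Q+\epsilon\lesssim1/Q.
$$
By (15) and Lemma 5, every $F$ with lags $1,\dots,4H$ satisfies
$$
\|\mathsf D_{I_k}(\hat\nu)[F]\|\ge L_k\|\mathsf D[F]\|-\tilde O(r_k)\|F\|\gtrsim L_k\|F\|.
$$
Apply this to $F=S_j*N_k$ and sum the squares over $j$. We obtain $\|\hat X_k\|^2\gtrsim L_k^2|N_k|_S^2\ge1/4$.

Thus $\lambda\ge\operatorname{tr}(W)/p\gtrsim m$. For large $Q$ this exceeds $m/Q$, and the epoch succeeds. $\square$

### B.5 Total regret

The event that (14) fails contributes $\tilde O(1)$ to the expected regret, so assume (14). Let $m^\star$ be the first budget in the doubling sequence that is at least $Q^3(\sqrt T+C^{2/3})$.

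Given the history before a phase, $G_0$ has mean $\bar G$. Changing one random input changes $G_0$ by $\tilde O(1/(Qm))$. By McDiarmid's inequality, with probability at least $1-T^{-4}$,
$$
m\|G_0-\bar G\|^2\lesssim1/Q,
$$
and so the initial value of $J(\bar G)$ is at most one.

As long as every added term is also at most one at $\bar G$, Lemma 1 gives
$$
\beta\|\theta\|^2=\|\Delta\|_V^2\le J(\bar G)\le\beta.
$$
The next epoch is then valid. Apply induction, Lemmas 4 and 6, and a union bound over at most $T$ phases and epochs. With probability at least $1-3T^{-3}$, every epoch is valid and the budget never exceeds $m^\star$.

A phase with budget $m\le m^\star$ incurs regret $\tilde O(Qm)$ in Step 1. It has at most $\beta$ epochs, so by Lemma 3 its valid epochs incur expected regret $\tilde O(Qm)$ in total. All remaining rounds occur only on the exceptional event, and they contribute $\tilde O(1)$ in expectation.

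Summing over the doubling sequence bounds the conditional expected regret by
$$
\tilde O(Qm^\star)=\tilde O\big(Q^4(\sqrt T+C^{2/3})\big).
$$
Finally, $Q$ is polynomial in $\kappa$, $1/(1-\rho)$ and $\log T$. Averaging over $\xi$, $\nu$ and the costs proves the regret bound.

### B.6 Running time

We count arithmetic operations and cost evaluations. Steps 1, 2 and 4 consist of linear algebra and one convex minimization per epoch.

For Step 3 we use the following consequence of Lovász and Vempala (2006). Suppose a log-concave density on a ball in $\mathbb R^q$ can be evaluated up to normalization, and its logarithm has oscillation at most $T$. Then it can be sampled within total variation $\delta$ in time polynomial in $q$, $T$ and $1/\delta$. Every $\pi_t$ is such a density.

Polynomially many samples estimate all the means within $1/T$, except with probability $T^{-4}$. By the fourth-moment bound above, they also estimate every $\omega_k$ within a factor of two. The first error is at most $\epsilon^2$ and is absorbed in (4) and (9). The second changes only universal constants in (3) and in Lemmas 3, 4 and 6.

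Choose $\delta$ to be a small enough inverse polynomial. All samples can then be coupled with exact ones, except with probability $T^{-4}$. The exceptional events add $\tilde O(1)$ to the expected regret. $\square$

## C Proof of Theorem 3

Let $\gamma=1/(8\sqrt R)$. Let $\xi$ be i.i.d. uniform on $\{\pm1\}\times\{0,1\}$. In this appendix $o(u)$ is the distance from $u$ to $[0,1]$, and every cost is
$$
c(y,u)=y^{(1)}+o(u)+o(u)^2.
$$
Define $\Xi_t=\sum_{s<t}(\gamma|u_s|+o(u_s)^2)$.

**The clean instance.** Let $y_t=\xi_t+(\gamma u_{t-1},0)^\top$. Since $\gamma u+o(u)\ge\gamma|u|$, comparison with the zero policy gives $\mathrm{Reg}\ge\Xi_T$. By Markov's inequality, the event $\mathcal E=\{\Xi_T\le8R\}$ has probability at least $7/8$.

**The corrupted instance.** Let $y_t=\nu_t-(\gamma u_{t-1},0)^\top$, where
$$
\nu_t=\xi_t+(2\gamma u_{t-1},0)^\top\,\mathbf 1\{\Xi_t\le8R\}.
$$
When the indicator equals one, $|u_{t-1}|\le1+\sqrt{8R}\le4\sqrt R$. Each corruption therefore has norm at most one, and $C\le16R$.

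Run the two instances with the same noise and coins. The observations agree as long as $\Xi_t\le8R$, so $\mathcal E$ has the same probability in both.

In the corrupted instance, subtract $\sum_t\nu_t^{(1)}$ from all total costs. The learner's total is then at least $\sum_{t<T}(o(u_t)-\gamma u_t)$. This is at least $-8R$ on $\mathcal E$, and it is always at least $-\gamma(T-1)$. The policy $u_t=\nu_t^{(2)}$ has expected total $-\gamma(T-1)/2$. Hence
$$
\mathbb E[\mathrm{Reg}]\ge\frac{\gamma(T-1)}2-8R-\frac{\gamma(T-1)}8=\frac{3(T-1)}{64\sqrt R}-8R.
$$
If the learner is deterministic, its inputs are functions of $\xi$. Then $\nu$ is a function of $\xi$ as well, which Definition 3 permits. $\square$
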